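# Chirp-like model with many components and the limits of its parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The chirp-like model is a sum of $p$ sinusoids, $q$ elementary chirps and noise. For fixed $p$ and $q$, the asymptotic theory of Grover, Kundu and Mitra says that neither group of components disturbs the estimation of the other. We study how far this persists when the number of components grows with the sample size $n$, and we find that the two groups behave differently. The amplitudes being estimated are assumed to be bounded and bounded away from zero.

For one sinusoid whose frequency satisfies a Diophantine condition, observed with $q$ arithmetically separated elementary chirps, least squares keeps its usual rates if $q\le n^{1/4-\varepsilon}$. No estimator keeps them uniformly once $q/n^{1/4}\to\infty$, even in Gaussian white noise.

For a fixed number of separated elementary chirps, observed with $p$ arbitrary sinusoids in Gaussian white noise of known variance, we find the exact local minimax rate when $p=o(N)$. Here $N\le 2n$ is an explicit function of the frequency rates, and the usual errors are multiplied by $1+p/\sqrt{N\log(e+p^2/N)}$. For almost all frequency rates, the known normal limit can be attained regularly with $p=\sqrt n/(\log n)^\gamma$ if and only if $\gamma>1/4$.

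## 1 Introduction

The sinusoidal model describes signals with constant frequencies, and the chirp model allows the frequencies to drift linearly. Grover, Kundu and Mitra [8] introduced the *chirp-like model* as a simpler substitute for the latter. It is given by

$$y(t)=g(t)+f(t)+X(t),\qquad t=1,\dots,n,\tag{1}$$

$$g(t)=\sum_{j=1}^p\{A_j\cos(\alpha_jt)+B_j\sin(\alpha_jt)\},\qquad f(t)=\sum_{k=1}^q\{C_k\cos(\beta_kt^2)+D_k\sin(\beta_kt^2)\}.$$

Here the $\alpha_j$ are frequencies, the $\beta_k$ are frequency rates and $X(t)$ is noise. The terms of $f$ are called elementary chirps.

Theorems 2 and 6 of [8] give the least squares estimators (LSEs) of the amplitudes, frequencies and frequency rates the rates $n^{-1/2}$, $n^{-3/2}$ and $n^{-5/2}$. The limiting covariance matrix is block diagonal, so each component is estimated as accurately as if it were alone. For further work, see Grover *et al.* [9] and Mittal *et al.* [12]. These papers fix the number of components. The fits to speech data in [8] use between 7 and 14 sinusoids when $\sqrt n$ is about 22, so it is natural to ask how many components such a theory can accommodate.

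In this paper we answer this question through lower bounds valid for all estimators, together with upper bounds. Under the conditions of Section 2, the critical number of elementary chirps for a sinusoid is $n^{1/4+o(1)}$. Under those of Section 3, the critical number of sinusoids for an elementary chirp is $\sqrt N$, where $N$ is the number of Fourier bins that the chirp effectively occupies. In the second case we also find the exact rate beyond the threshold, for Gaussian white noise and $p=o(N)$.

The closest statistical result is that of Kotekal and Gao [10], which builds on Cai and Jin [3]. For the common mean of $n$ Gaussian observations, a small fraction of which are shifted, they obtain the rate function $\rho$ defined in (3). They report that Carpentier and Verzelen found it independently; see also Carpentier *et al.* [5]. Their nuisance is sparse in a known orthonormal basis. Our sinusoids may be arbitrarily strong and arbitrarily close to one another, so no such basis is available. We therefore replace the empirical characteristic function of [3, 10] by a matrix-valued one, built on Kronecker's observation that a sum of few sinusoids has a Hankel matrix of low rank. For denoising sums of sinusoids, see Tang *et al.* [14] and Ostrovskii [13]; the latter needs no separation and is optimal up to logarithmic factors.

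Our use of moment matching and Hermite polynomials follows Lepski *et al.* [11] and Cai and Low [4]. The Gauss sum estimates are of a classical kind; see Fiedler *et al.* [7] and Baker [1]. The exponent $1/4$ reflects the bound $n^{3/4+o(1)}$ for maximal Gauss sums of Brandes *et al.* [2]. None of our proofs uses a result of [8].

Section 2 treats one sinusoid among many chirps, and Section 3 treats several chirps among many sinusoids. Section 4 concludes. All proofs are in the appendices.

## 2 One Sinusoid and Many Elementary Chirps

We use two assumptions on the noise. The first is that of [8], and the second is a special case of it.

**Assumption 1.** $X(t)=\sum_{j\in\mathbb Z}a(j)e(t-j)$, where $\sum|a(j)|<\infty$ and the $e(t)$ are i.i.d. with mean zero and variance $\sigma^2$.

**Assumption 2.** The $X(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $\sigma>0$ is known.

Let $\|x\|_{\mathbb T}$ be the distance from $x/2\pi$ to the nearest integer. With $r$ running over the positive integers, put

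$$K_n(\alpha)=\min_r\{r+n\|r\alpha\|_{\mathbb T}\},\qquad N_n(\beta)=\min_r\{r+n^2\|r\beta\|_{\mathbb T}\},\tag{2}$$

and define

$$\rho(\tau)=1+\frac{\tau}{\sqrt{\log(e+\tau^2)}}.\tag{3}$$

Dirichlet's theorem gives $K_n\le2\sqrt n$ and $N_n\le2n$. If $\beta/2\pi$ is badly approximable, then $N_n(\beta)\asymp n$. For a slow sweep $\beta=2\pi b/n^2$ with $0\le b\le n/2$, we have $N_n(\beta)=1+b$, which is essentially the time-bandwidth product.

A set of rates is *$H$-separated* if $N_n(\beta-\beta')\ge H$ for any two of its members. We fix $M\ge2$ and write $|\cdot|$ for the Euclidean norm. The true parameters may vary with $n$ in every $O_P$ and $o_P$ statement, so these statements are uniform.

In this section $p=1$. We write $g=g_\phi$ with $\phi=(A,B,n\alpha)$, and we use the following parameter sets.

* $\Phi_n$ consists of all $\phi$ with $M^{-1}\le\sqrt{A^2+B^2}\le M$, $\alpha\in[0,\pi]$ and $K_n(\alpha)\ge\sqrt n/\log n$.
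* $\mathcal C_q$ consists of all sums of at most $q$ elementary chirps, with arbitrary amplitudes, whose signed rates $\pm\beta_k$ are $\sqrt n$-separated.

Both arithmetic conditions are typical. By Khintchine's theorem, almost every fixed $\alpha$ is admissible for all large $n$. Independent uniform rates violate the separation with probability $O(q^2/n)$.

### 2.1 Lower Bound

**Theorem 1.** *Under Assumption 2 there is $c>0$ such that, for all large $n$, all $1\le q\le\sqrt n$ and every estimator $\hat A$,*

$$\sup_{\phi\in\Phi_n,\ f\in\mathcal C_q}P\Big(\sqrt n\,|\hat A-A|\ge c\,\rho\big(q/n^{1/4}\big)\Big)\ge\frac13 .$$

*This remains true if $B$ and $\alpha$ are known.*

*Proof.* See Appendix B.1. ∎

### 2.2 Least Squares Estimators

Let $(\hat\phi,\hat f)$ minimise $|y-g_\phi-f|^2$ over $\Phi_n\times\mathcal C_q$. The next result shows that the exponent $1/4$ in Theorem 1 is the right one.

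**Theorem 2.** *Let Assumption 1 hold, and let $1\le q\le n^{1/4-\varepsilon}$ for a fixed $\varepsilon>0$. If $\phi\in\Phi_n$ and $f\in\mathcal C_q$, then $\sqrt n\,|\hat\phi-\phi|=O_P(1)$.*

*Proof.* See Appendix B.2. ∎

## 3 Several Elementary Chirps and Many Sinusoids

Now $q$ is fixed and known. The nuisance $g$ ranges over the set $\mathcal S_p$ of all sums of at most $p$ sinusoids, with no condition on their amplitudes or frequencies. We write $f=f_\theta$ with $\theta=(C_k,D_k,n^2\beta_k)_{k\le q}$. The rates of [8] then read $\sqrt n|\hat\theta-\theta|=O_P(1)$.

Let $\Theta_n(N)$ be the set of $\theta$ with $0\le\beta_1<\dots<\beta_q\le\pi$ and

$$M^{-1}\le\sqrt{C_k^2+D_k^2}\le M,\qquad N_n(\beta_k)\ge N,\qquad N_n(\beta_k\pm\beta_l)\ge\log n\quad(k\ne l).$$

Both $p$ and $N$ may depend on $n$, and we put $\tau=p/\sqrt N$.

An estimator is *regular at $\theta^0$* if $\sqrt n(\hat\theta-\theta)$ has one and the same limit law along all sequences with $|\theta-\theta^0|\le n^{-1/2}$ and $g\in\mathcal S_p$. The limit law given in [8] is $\mathcal N(0,\sigma_X^2\Sigma^{-1})$. Here $\sigma_X^2=\sigma^2\sum a(j)^2$, and $\Sigma=\Sigma(\theta)$ is block diagonal with blocks

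$$\begin{pmatrix}1/2&0&D_k/6\\0&1/2&-C_k/6\\D_k/6&-C_k/6&(C_k^2+D_k^2)/10\end{pmatrix}.$$

### 3.1 Lower Bounds

**Theorem 3.** *Let Assumption 2 hold, and let the amplitudes of $\theta^0$ be at most $M$. Let $\theta_j$ be any of the three coordinates of the $k$-th component, and put $N=N_n(\beta_k^0)$.*

*(a) For each $\delta\in(0,1]$ there is $c=c(\delta,M,\sigma)>0$ such that, for $1\le p\le N$ and every estimator,*

$$\sup_{|\theta-\theta^0|\le\delta,\ g\in\mathcal S_p}P\big(\sqrt n\,|\hat\theta_j-\theta_j|\ge c\,\rho(\tau)\big)\ge\frac13 .$$

*(b) If $N\to\infty$ and $\limsup\tau>0$, then no estimator of $\theta_j$ is regular at $\theta^0$, whatever the limit law.*

*Proof.* See Appendix C.1. ∎

### 3.2 Hankel Matrix Estimators

For $x\in\mathbb R^n$ and an integer $1\le L\le n/2$, define

$$\mathbf H(x)=\big(x(i+j-1)\big)_{i\le L,\ j\le n+1-L},\qquad \mathcal H(x)=\frac1{\sqrt{2L}}\begin{pmatrix}0&\mathbf H(x)\\ \mathbf H(x)^T&0\end{pmatrix}.$$

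Put $V_j(\theta)=\mathcal H(\partial_jf_\theta)$ and $\Gamma(\theta)=n^{-1}\big(\operatorname{tr}V_i(\theta)V_j(\theta)\big)_{i,j}$.

The *initial estimator* $\tilde\theta$ uses $L=\lfloor n/2\rfloor$. It minimises, over $\Theta_n(N)$, the Frobenius distance from $\mathcal H(y-f_\theta)$ to the symmetric matrices of rank at most $4p$.

For Gaussian noise we refine it as follows. Keep $L=\lfloor n/2\rfloor$, and let $k_0$ be the least positive integer with $2^{k_0}\rho(\tau)\ge(pn)^{1/4}$. Set

$$s_k^2=2^{k+2}\sigma^2,\qquad \omega_k=\frac{\sqrt{\log(e+\tau^2)}}{2^{k+2}\,\sigma}.$$

**Step 1:** Generate independent vectors $y^*,y^{(0)},\dots,y^{(k_0-1)}$ with the same mean as $y$ and with noise variances $2\sigma^2,s_0^2,\dots,s_{k_0-1}^2$. This is done by repeatedly replacing a vector $x$ of noise variance $s^2$ by the independent pair $x\pm sZ$, where $Z$ is a fresh standard normal vector.

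**Step 2:** Let $\theta^{(k_0)}$ be the initial estimator computed from $y^*$.

**Step 3:** For $k=k_0-1,\dots,0$, put $\theta^{(k)}=\theta^{(k+1)}+n^{-1}\Gamma(\theta^{(k+1)})^{-1}\hat F$, where

$$\hat F_j=\omega_k^{-1}\,\mathbb E_{Z'}\operatorname{tr}\Big[V_j(\theta^{(k+1)})\sin\Big(\omega_k\mathcal H\big(y^{(k)}-f_{\theta^{(k+1)}}+is_kZ'\big)\Big)\Big].$$

Here $Z'$ is a standard normal vector, $i=\sqrt{-1}$, and the sine is a matrix function. A step with singular $\Gamma$ is skipped. The estimator is $\hat\theta=\theta^{(0)}$.

**Theorem 4.** *Let Assumption 2 hold, and let $1\le p=o(N)$. If $\theta\in\Theta_n(N)$ and $g\in\mathcal S_p$, then $\sqrt n\,|\hat\theta-\theta|=O_P(\rho(\tau))$.*

*Proof.* See Appendix C.3. ∎

Suppose that $\theta^0$ has fixed amplitudes in $(M^{-1},M)$ and that $N_n(\beta_k^0\pm\beta_l^0)\ge2\log n$ for $k\neq l$. Let $N=\min_kN_n(\beta_k^0)\to\infty$. By (4) below, a ball of small fixed radius about $\theta^0$ lies in $\Theta_n(N/2)$. Theorems 3 and 4 thus show that the local minimax rate is exactly $n^{-1/2}\rho(p/\sqrt N)$ when $1\le p=o(N)$. For example, for one chirp with $\beta/2\pi$ badly approximable and $p=o(n)$, the best possible error for $\beta$ has order

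$$n^{-5/2}+\frac{p}{n^3\sqrt{\log(e+p^2/n)}}.$$

Below the threshold, neither normality nor knowledge of the noise law is needed. Take $L=\lceil\tau^{1/3}n\rceil$ and $\omega=\tau^{1/2}$, and define

$$\Psi_j(\vartheta)=n^{-1}\operatorname{tr}\big[V_j(\vartheta)\,Y(I+\omega^2Y^2)^{-1}\big],\qquad Y=\mathcal H(y-f_\vartheta).$$

Let $\check\theta$ minimise $|\Psi|$ on the closed ball of radius $\bar d=N^{1/4}\sqrt{(\log n)/n}$ about $\tilde\theta$.

**Theorem 5.** *Let Assumption 1 hold with $\mathbb Ee(t)^4<\infty$. Let $N\ge\log^2n$ and $1\le p=o(\sqrt N)$. If $\theta\in\Theta_n(N)$ and $g\in\mathcal S_p$, then*

$$\sqrt n(\check\theta-\theta)=\Sigma(\theta)^{-1}\frac1{\sqrt n}\sum_{t=1}^nX(t)\nabla f_\theta(t)+o_P(1).$$

*Suppose that the amplitudes and rates of $\theta^0$ are fixed and that its $n^{-1/2}$-neighbourhood lies in $\Theta_n(N)$ for large $n$. Then $\check\theta$ is regular at $\theta^0$ with limit $\mathcal N(0,\sigma_X^2\Sigma^{-1})$.*

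*Proof.* See Appendix C.4. ∎

**Corollary.** *Let Assumption 2 hold. Fix amplitudes in $(M^{-1},M)$, and let $p=\lfloor\sqrt n/(\log n)^\gamma\rfloor$. For almost every $\beta_1^0<\dots<\beta_q^0$, a regular estimator exists if and only if $\gamma>1/4$. In that case the limit law of [8] is attained.*

*Proof.* See Appendix C.4. ∎

## 4 Conclusion

The asymptotic independence of the two parts of the chirp-like model has a limited range, and this range is not symmetric. Under our assumptions, a sinusoid tolerates about $n^{1/4}$ elementary chirps, whereas a typical elementary chirp tolerates about $n^{1/2}$ sinusoids.

For the chirp parameters, the threshold and the Gaussian minimax rate for $p=o(N)$ are determined up to constants. For the sinusoid, only the exponent of the threshold is determined, and the lower bound is a worst case over $\Phi_n$. We do not know whether Theorem 2 holds without separation, or whether Theorem 1 gives the exact rate above the threshold.

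## Appendix A Some Preliminary Results

Constants in $\lesssim$ and $\asymp$ may depend on $M$, the noise law and fixed exponents. In Appendix C they may also depend on $q$.

By multiplying the minimising integers in (2), or doubling one of them, we get

$$N_n(\beta+\beta')\le N_n(\beta)N_n(\beta'),\qquad N_n(\beta)\le2N_n(2\beta).\tag{4}$$

Also, $N_n(\beta)$ is the least value of $r\lambda$ over all representations

$$\beta/2\pi=a/r+\xi/n^2,\qquad\gcd(a,r)=1,\qquad\lambda=1+|\xi|.\tag{5}$$

**Lemma 1.** *Write $N=N_n(\beta)$.*

*(a) Let $U$ be supported in $[-1,2]$ with $\|U\|_{C^2}\le1$, and let $S(\alpha)=\sum_{t\in\mathbb Z}U(t/n)e^{i(\alpha t+\beta t^2)}$. Then*

$$\sup_\alpha|S(\alpha)|\lesssim \frac n{\sqrt N},\qquad\sum_{j=0}^{3n-1}\Big|S\Big(\frac{2\pi j}{3n}\Big)\Big|\lesssim n\sqrt N.$$

*(b) Let $m\le n$, $\eta>0$ and $P=|\sum_{t=1}^me^{i(\alpha t+\beta t^2)}|$. Then*

$$P\lesssim nN^{-1/6}\qquad\text{and}\qquad P\lesssim n^{1+\eta}\max\{N,K_n(\alpha)\}^{-1/2}.$$

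*Proof.* (a) Take (5) with $r\lambda=N$, and let $I(z)=\int U(x)e^{2\pi i(\xi x^2+zx)}dx$. The second derivative test gives $|I(z)|\lesssim\lambda^{-1/2}$. For $|z|\ge8\lambda$, two integrations by parts give $|I(z)|\lesssim z^{-2}$. Hence

$$|I(z)|\lesssim\lambda^{-1/2}(1+|z|/\lambda)^{-2}.$$

The Fourier coefficients $G_u$ of the $r$-periodic function $e^{2\pi iat^2/r}$ are normalised Gauss sums, so $|G_u|\le\sqrt{2/r}$. Poisson summation gives

$$S(\alpha)=n\sum_{u\in\mathbb Z}G_u\,I\big(n(\alpha/2\pi+u/r)\big).$$

The arguments of $I$ are spaced by $n/r\ge\lambda/2$, which proves the first bound. For the second, fix $u$ modulo $r$. As $u$ and $j$ vary, the argument runs once through a progression of step $1/3$, on which $\sum|I|\lesssim\sqrt\lambda$. The total is therefore $\lesssim n\sqrt{r\lambda}$.

(b) Smooth the indicator of $[0,m/n]$ at scale $\epsilon$. Part (a) gives $P\lesssim\epsilon n+\epsilon^{-2}nN^{-1/2}$ for $\epsilon=N^{-1/6}$, which is the first bound.

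For the second we use [1, Lemma 1]. It states that if $P\ge m^{1/2+\eta}$, then some $r\ge1$ makes each of $r$, $m\|r\alpha\|_{\mathbb T}$ and $m^2\|r\beta\|_{\mathbb T}$ at most $O((m/P)^2m^\eta)$. This gives $\max\{N,K_n(\alpha)\}\lesssim(n/P)^2n^\eta$. If $P<m^{1/2+\eta}$, the bound follows from $\max\{N,K_n(\alpha)\}\le2n$. ∎

**Lemma 2.** *Under Assumption 1,*

$$\Xi:=\max_{m\le n}\sup_{\alpha,\beta}\Big|\sum_{t=1}^mX(t)e^{i(\alpha t+\beta t^2)}\Big|\quad\text{satisfies}\quad\mathbb E\,\Xi\lesssim\sqrt{n\log n}.$$

*Proof.* By the triangle inequality we may take $X=e$. Restricting $(\alpha,\beta)$ to a grid of mesh $n^{-3}$ costs $O(n^{-1}\sum|e(t)|)$. Symmetrise with random signs and condition on $e$. There remain $O(n^7)$ sums, each sub-Gaussian with parameter $(\sum e(t)^2)^{1/2}$. The maximal inequality for sub-Gaussian variables completes the proof. ∎

A *block* of degree $\ell\in\{1,2\}$ is a sequence $u(t)=ze^{i\beta t^\ell}-z'e^{i\beta't^\ell}$. Its *size* is

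$$[u]=|z-z'|+|z'|\mu,\qquad\mu=\min\{1,\,2\pi n^\ell\|\beta-\beta'\|_{\mathbb T}\}.$$

**Lemma 3.** *(a) A block can be written as $U_1(t/n)e^{i\beta t^\ell}+U_2(t/n)e^{i\beta't^\ell}$, where $U_1$ and $U_2$ have $C^2[-1,2]$ norms $\lesssim[u]$.*

*(b) For large $n$, $\sum_{n/4\le t\le3n/4}|u(t)|^2\gtrsim n[u]^2$.*

*Proof.* (a) If $\mu=1$, take constants. Otherwise $\beta'-\beta\equiv\xi/n^\ell$ with $|\xi|=\mu$, and we take $U_1(x)=z-z'e^{i\xi x^\ell}$ and $U_2=0$.

(b) Let $m$ be the mean of $e^{i(\beta'-\beta)t^\ell}$ over the stated range. The mean of $|u|^2$ is $|z-z'm|^2+|z'|^2(1-|m|^2)$, and $|1-m|\le2\mu$. So it suffices to prove $1-|m|^2\gtrsim\mu^2$.

For $\mu<1$, the left side is the variance of $e^{i\xi(t/n)^\ell}$, which is $\asymp\xi^2$. For $\mu=1$ and $\ell=1$, the claim follows by summing the geometric series.

For $\mu=1$ and $\ell=2$, suppose that $|m|\to1$ along a sequence. Lemma 1(b) shows that $N_n(\beta'-\beta)$ is bounded. Along a subsequence, its representation (5) has a fixed $a/r$ modulo 1 and $\xi\to\xi_0$. Then

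$$m\to\frac1r\sum_{t=1}^re^{2\pi iat^2/r}\cdot2\int_{1/4}^{3/4}e^{2\pi i\xi_0x^2}dx.$$

This has modulus one only if $r=1$ and $\xi_0=0$, which contradicts $\mu=1$. ∎

By Lemma 3(a) and partial summation, Lemmas 1(b) and 2 apply to inner products involving blocks, at the cost of a factor $O([u])$ for each block. Weights with bounded supremum and variation may also be inserted.

**Block decomposition.** Let $f$ and $f'$ be sums of elementary chirps, each with $H$-separated signed rates. Write both in exponential form. Pair a signed rate $\beta$ of $f$ with a signed rate $\beta'$ of $f'$ if $N_n(\beta-\beta')<\sqrt H$. By (4), each rate belongs to at most one pair. Thus $f-f'$ is a sum of blocks, one for each pair and one for each unpaired rate. In the latter case $\beta'=\beta$ and one coefficient is zero.

All our lower bounds rest on the next lemma.

**Lemma 4.** *Let Assumption 2 hold. Let $u_1,\dots,u_m\in\mathbb R^n$ satisfy $|\sum c_ju_j|\le|c|$ for all $c\in\mathbb R^m$. Let $v=\sum b_ju_j$ with $|b|\le h$ and $\sum|b_j|\le h\Lambda$. For an integer $k\ge1$ put $\tau=k/\Lambda$. In each case below there are random vectors $v_0,v_1$, independent of $X$ and each a combination of at most $k$ of the $u_j$, such that the total variation distance between $v_0+X$ and $v+v_1+X$ is*

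*(a) at most $O(0.9^Jh)+2\cdot10^{-k-1}$, if $J\ge1$ is an integer with $h\sqrt J\le\sigma\tau/120$;*

*(b) at most $1/3$, if $h\le c\rho(\tau)$ for a small constant $c=c(\sigma)>0$.*

*Proof.* (a) We first construct two laws $P_0,P_1$ on $\mathbb R$ for each number $x=b_j/\sigma$. If $|x|>1/4$, let both be the point mass $\delta_0$.

Otherwise put $R=\sqrt J/2$. For polynomials $Q$ of degree at most $J$, Bernstein's inequality gives

$$|Q(x)-Q(0)|\le3\sqrt J\,|x|\max_{[-R,R]}|Q|.$$

By the Hahn-Banach theorem there is a signed measure $\nu=\nu_+-\nu_-$ on $[-R,R]$, of norm at most $3\sqrt J|x|$, with $\int Q\,d\nu=Q(x)-Q(0)$ for all such $Q$. The measures $\nu_\pm$ have a common mass $a$. Put

$$P_0=\frac{\delta_0+\nu_+}{1+a},\qquad P_1=\frac{\delta_x+\nu_-}{1+a}.$$

The moments $m_l$ of $\delta_x-\delta_0-\nu$ vanish for $l\le J$, and $|m_l|\le5\sqrt J|x|R^l$ for $l>J$. Let $\varphi$ be the standard normal density. Since $P_0*\varphi\ge\varphi/(1+a)$, the Hermite expansion gives

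$$\chi^2(P_1*\varphi\,\|\,P_0*\varphi)\le\sum_{l>J}\frac{m_l^2}{l!}\le25Jx^2\sum_{l>J}(e/4)^l\lesssim0.81^Jx^2.$$

Let $\zeta^0,\zeta^1\in\mathbb R^m$ have independent coordinates with these laws, and let $Z$ be standard normal. The Kullback-Leibler divergence is additive and is bounded by $\chi^2$. Pinsker's inequality therefore shows that $\zeta^0+Z$ and $\zeta^1+Z$ are within $O(0.9^Jh)$ in total variation.

Write $Tc=\sum c_ju_j$. Apply $\sigma T$ and add independent normal noise with covariance $\sigma^2(I-TT^T)$. This does not increase the distance. It produces the laws of $v_0+X$ and $v+v_1+X$, where $v_0=\sigma T\zeta^0$ and $v_1=T(\sigma\zeta^1-b)$.

In either vector, the $j$-th coefficient is nonzero with probability at most $4\sqrt J|b_j|/\sigma$. These probabilities sum to at most $k/30$. Hence more than $k$ coefficients are nonzero with probability at most $(k/30)^{k+1}/(k+1)!\le10^{-k-1}$. On that event we replace the vector by zero.

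(b) If $\tau\le1$, take $v_0=v_1=0$ and use $|v|\le h$. If $\tau>1$, apply (a) with $J=\lceil10\log(e+\tau^2)\rceil$. Then $\rho(\tau)\sqrt J\lesssim\tau$ and $0.9^J\rho(\tau)\lesssim1$. ∎

In case (b), every test between the two mixtures has an error probability of at least $1/3$. This is how the lemma gives lower bounds for estimation.

## Appendix B One Sinusoid and Many Elementary Chirps

### B.1 Proof of the lower bound

*Proof of Theorem 1.* Choose an odd prime $r\in[\sqrt n,2\sqrt n]$ and any $\alpha=2\pi a/r$ with $1\le a<r/2$. Then $K_n(\alpha)\ge\min(r,n/r)\ge\sqrt n/2$, so $\alpha$ is admissible. Similarly $N_n(2\pi b/r)\ge\min(r,n^2/r)\ge\sqrt n$ when $r\nmid b$. Thus the rates $\pm2\pi b/r$, $1\le b<r/2$, are $\sqrt n$-separated.

Let the $u_j$ be the $r-1$ vectors

$$(2n)^{-1/2}\cos(2\pi bt^2/r),\qquad(2n)^{-1/2}\sin(2\pi bt^2/r),\qquad 1\le b<r/2.$$

Each residue modulo $r$ equals $t^2$ for at most $4n/r$ values of $t\le n$. Parseval's identity on $\mathbb Z/r\mathbb Z$ then gives $|\sum c_ju_j|\le|c|$.

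Since $r$ is prime, $t^2$ determines $t$ up to sign modulo $r$. So $\cos(\alpha t)=Q(t^2)$ for a function $Q$ on the squares modulo $r$. Its values sum to $1/2$. Setting $Q=-1/(r-1)$ on the non-squares gives a function of mean zero with $|Q|\le1$. Its Fourier expansion yields

$$hn^{-1/2}\cos(\alpha t)=\sum b_ju_j(t),\qquad|b|\le2h,\qquad\sum|b_j|\le2h\sqrt r\lesssim hn^{1/4}.$$

Apply Lemma 4(b) with $k=q$ to the hypotheses $(A,B)=(1,0)$ and $(A,B)=(1+hn^{-1/2},0)$, taking $h$ to be a small multiple of $\rho(q/n^{1/4})$. ∎

### B.2 Proof of the rates of the LSEs

The true rates are separated and so are the fitted rates, but their union need not be. The following lemma controls the union.

**Lemma 5.** *Let $\mathcal R,\mathcal R'$ be $\sqrt n$-separated sets with at most $m$ elements each. Join $\beta\in\mathcal R$ to $x\in\mathcal R'$ if $N_n(x-\beta)\le Q:=\sqrt n/5$. For every $\eta>0$, the $\mathcal R\times\mathcal R'$ adjacency matrix $G$ has operator norm $\lesssim n^\eta\sqrt m$.*

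*Proof.* We show that distinct $\beta_1,\beta_2\in\mathcal R$ have $O(n^{2\eta})$ common neighbours. The row sums of $GG^T$ are then $O(mn^{2\eta})$, which suffices.

For a common neighbour $x$, write $x-\beta_i$ in the form (5), with data $a_i,r_i,\xi_i,\lambda_i$ and $r_i\lambda_i\le Q$. Put $k=\gcd(r_1,r_2)$ and $r_i=kv_i$. The integer $a_1v_2-a_2v_1$ is coprime to $v_1v_2$. So the fraction $a_1/r_1-a_2/r_2$ has reduced denominator $D=v_1v_2k_*$, where $k_*\mid k$.

Modulo 1, this fraction lies within $(\lambda_1+\lambda_2)/n^2$ of $(\beta_2-\beta_1)/2\pi$. Also $D\le Q^2$ and $D(\lambda_1+\lambda_2)\le2Q^2$. Two distinct fractions with these properties would force $n^2\le4Q^4$, which is false. Hence the fraction modulo 1, and with it $D$, does not depend on $x$.

Classify the common neighbours by the divisors $v_1,v_2$ of $D$ and by the powers of two $l_1,l_2$ with $l_i\le\lambda_i<2l_i$. By the divisor bound there are $O(n^{2\eta})$ classes. Suppose that $x$ and $\tilde x$ are in the same class. Then

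$$\frac{a_1}{r_1}-\frac{\tilde a_1}{\tilde r_1}\equiv\frac{a_2}{r_2}-\frac{\tilde a_2}{\tilde r_2}\pmod 1.$$

The reduced denominator of this number divides $v_i\operatorname{lcm}(k,\tilde k)$ for $i=1,2$. Since $\gcd(v_1,v_2)=1$, it divides $\operatorname{lcm}(k,\tilde k)$. The latter is at most $k\tilde k/k_*$, because $k_*=D/(v_1v_2)$ divides both $k$ and $\tilde k$. Therefore

$$N_n(x-\tilde x)\le\frac{k\tilde k}{k_*}\,4\min(l_1,l_2),\qquad N_n(\beta_1-\beta_2)\le v_1v_2k_*\,4\max(l_1,l_2).$$

The product of these bounds is $16(kv_1l_1)(\tilde kv_2l_2)\le16Q^2<n$. Separation now forces $x=\tilde x$. ∎

*Proof of Theorem 2.* Put $\eta=\varepsilon/5$. Decompose $\hat f-f$ into at most $4q$ blocks $u$, with $H=\sqrt n$.

Consider rates $\beta,\beta'$ in different blocks. If they come from the same function, then $N_n(\beta-\beta')^{-1/2}\le n^{-1/4}$. Otherwise they are not paired, and

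$$N_n(\beta-\beta')^{-1/2}\le n^{-1/8}G_{\beta\beta'}+Q^{-1/2}.$$

Lemmas 1(b) and 5 give

$$\sum_{u\ne u'}|\langle u,u'\rangle|\lesssim n^{1+\eta}\big(qn^{-1/4}+\sqrt q\,n^{-1/8+\eta}\big)\sum[u]^2=o(n)\sum[u]^2.$$

Write $b=|\hat f-f|$. Lemma 3(b) now shows that $b^2\gtrsim n\sum[u]^2$, and hence

$$\sum[u]\lesssim b\sqrt{q/n}.\tag{6}$$

This holds for any two members of $\mathcal C_q$. Taking one of them to be zero shows that $\mathcal C_q$ is closed, so the LSE exists for large $n$.

Put $a=|g_{\hat\phi}-g_\phi|$ and $d=\min(1,|\hat\phi-\phi|)$. The difference $g_{\hat\phi}-g_\phi$ is the sum of a block of degree one and its conjugate, both of size $\asymp d$. The condition on $K_n$ keeps $\alpha$ and $\hat\alpha$ at distance $\gtrsim1/(\sqrt n\log n)$ from $0$ and $\pi$. So the two blocks have inner product $o(nd^2)$, and $a\asymp\sqrt n\,d$. The bound involving $K_n$ in Lemma 1(b), together with (6), gives

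$$|\langle g_{\hat\phi}-g_\phi,\hat f-f\rangle|\lesssim\sqrt q\,n^{-1/4+2\eta}\,ab.\tag{7}$$

Compare the error sum of squares at $(\hat\phi,\hat f)$ with that at $(\phi,f)$. By (6), (7) and Lemma 2,

$$a^2+b^2\lesssim(a+\sqrt q\,b)\,\Xi/\sqrt n,\qquad\text{so}\qquad a+b=O_P(\sqrt{q\log n}).$$

Now compare it with the value at $(\phi,\hat f)$:

$$a^2\le2\langle X,g_{\hat\phi}-g_\phi\rangle-2\langle\hat f-f,g_{\hat\phi}-g_\phi\rangle.$$

Each $\langle X,\partial_jg_\phi\rangle$ has variance $O(n)$. By Taylor's formula the first term is $O_P(d\sqrt n+d^2\Xi)=O_P(a)$. By (7) the second is $a\,O_P(qn^{-1/4+2\eta}\sqrt{\log n})=o_P(a)$. Hence $a=O_P(1)$. ∎

## Appendix C Several Elementary Chirps and Many Sinusoids

### C.1 Proof of the lower bounds

*Proof of Theorem 3.* Move the coordinate $\theta_j^0$ by $h/\sqrt n\le\delta$. The signal changes by $v(t)=\operatorname{Re}\{U(t/n)e^{i\beta_k^0t^2}\}$, where $\|U\|_{C^2}\lesssim h/\sqrt n$. After multiplying by a fixed cutoff equal to one on $[0,1]$, we may take $U$ to be supported in $(-1,2)$.

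Expand $v$ in the real orthonormal Fourier basis on $\{-n+1,\dots,2n\}$, and let the $u_l$ be the restrictions of the basis vectors to $\{1,\dots,n\}$. They are sinusoids, and they satisfy the hypothesis of Lemma 4. Parseval's identity and Lemma 1(a) give

$$|b|\lesssim h,\qquad\sum|b_l|\lesssim h\sqrt N.$$

Since $\rho(\tau)\le1+\sqrt N\lesssim\sqrt n$ for $p\le N$, part (a) follows from Lemma 4(b) with $k=p$.

For (b), pass to a subsequence on which $\tau\ge\tau_0>0$. Then $p\to\infty$. Fix a large $J$, and take $h=c\tau_0/\sqrt J\le1$ with $c$ small enough for Lemma 4(a).

Suppose that an estimator is regular, with limit variable $\mathcal L$. The convergence is uniform in $g$, so it also holds under the two mixtures. Total variation is lower semicontinuous under weak convergence, and therefore

$$\mathrm{TV}(\mathcal L,\mathcal L+h)\lesssim0.9^Jh.$$

Choose $a$ with $P(|\mathcal L|\le a)\ge3/4$, and an integer $m$ with $2a<mh\le2a+1$. The triangle inequality gives

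$$1/2\le\mathrm{TV}(\mathcal L,\mathcal L+mh)\lesssim0.9^J(2a+1).$$

This is impossible for large $J$. ∎

### C.2 Hankel matrices and the initial estimator

From now on $N\to\infty$ and $n$ is large. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put $\kappa=n/(2L)$, $W=\mathcal H(X)$ and $\mathcal H(x)=\sum_tx(t)E_t$.

The matrices $E_t$ are mutually orthogonal, with $\|E_t\|=(2L)^{-1/2}$ and

$$\|E_t\|_F^2=w_t:=\min(t,L,n+1-t)/L.$$

The weights $w_t$ are at most 1, have variation at most 2, and are at least $1/2$ on $[n/4,3n/4]$. For every complex matrix $Y$,

$$\sum_t|\operatorname{tr}YE_t|^2\le\|Y\|_F^2,\qquad\sum_t\|YE_t\|_F^2\le\kappa\|Y\|_F^2.\tag{8}$$

A complex exponential has a Hankel matrix of rank one. Hence $\operatorname{rank}\mathcal H(g)\le4p$ for $g\in\mathcal S_p$. Finally, Parseval's identity gives, for any finitely supported extension of $x$ to $\mathbb Z$,

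$$\|\mathcal H(x)\|\le(2L)^{-1/2}\sup_\alpha\Big|\sum_{t\in\mathbb Z}x(t)e^{i\alpha t}\Big|.\tag{9}$$

In particular $\|W\|=O_P(\sqrt{\kappa\log n})$.

**Lemma 6.** *(a) Let $\theta,\theta'\in\Theta_n(N)$, $d=\min(1,|\theta-\theta'|)$ and $\Delta=\mathcal H(f_\theta-f_{\theta'})$. Then*

$$\|\Delta\|_F\gtrsim\sqrt n\,d,\qquad\|\Delta\|\lesssim d\sqrt{\kappa n/N},\qquad|\operatorname{tr}W\Delta|\lesssim d\,\Xi.$$

*(b) Let $\vartheta$ be within distance 1 of $\Theta_n(N)$. Every partial derivative $v$ of $f_\vartheta$ of order at most three satisfies $\|\mathcal H(v)\|_F\lesssim\sqrt n$ and $\|\mathcal H(v)\|\lesssim\sqrt{\kappa n/N}$.*

*(c) If $\vartheta$ is within distance $o(1)$ of $\Theta_n(N)$, then $\|\Gamma(\vartheta)^{-1}\|\lesssim1$. If also $L/n\to0$, then $\Gamma(\vartheta)-\Sigma(\vartheta)\to0$.*

*Proof.* By (4), the signed rates are $H$-separated with $H=\min(N/2,\log n)\to\infty$. Decompose $f_\theta-f_{\theta'}$ into blocks. We claim that $\sum[u]\asymp d$.

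If $d<1$, corresponding rates are paired, and the claim is clear. If $d=1$, the upper bound is trivial. Suppose that $\sum[u]$ is below a small constant. Then every rate is paired with one at distance $O(n^{-2}\sum[u])$, because the amplitudes are bounded below. This pairing preserves signs and order, since $H\to\infty$. So $d\lesssim\sum[u]$, and the claim follows.

By the first bound of Lemma 1(b), different blocks have weighted inner product $o(n)[u][u']$. Lemma 3(b) then gives the first assertion of (a). The operator norm bounds in (a) and (b) follow from (9), Lemma 1(a) and (4), using a fixed cutoff. The trace bound follows by partial summation, and the Frobenius bound in (b) is immediate.

For (c), Lemma 1(b) removes all oscillating terms. Up to $o(1)$, $\Gamma$ is block diagonal, and its $k$-th block is the quadratic form

$$\frac1{2n}\sum_tw_t\Big\{\big(x_1+D_kx_3t^2/n^2\big)^2+\big(x_2-C_kx_3t^2/n^2\big)^2\Big\}.$$

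This form is uniformly positive definite. If $L/n\to0$, it differs from the form of $\Sigma$ by $o(1)$. ∎

**Lemma 7.** *Let $1\le p=o(N)$ and $d=\min(1,|\tilde\theta-\theta|)$. Then $\sqrt n\,d=O_P(\sqrt{p\log n})$ under Assumption 1, and $\sqrt n\,d=O_P((pn)^{1/4})$ under Assumption 2.*

*Proof.* Let $\Delta=\mathcal H(f_{\tilde\theta}-f_\theta)$. Let $G$ be the fitted low rank matrix minus $\mathcal H(g)$, so that $\operatorname{rank}G\le8p$. Minimality gives $\|\Delta+G\|_F^2\le2\operatorname{tr}W(\Delta+G)$. By Lemma 6(a),

$$|\operatorname{tr}\Delta G|\le\sqrt{8p}\,\|\Delta\|\|G\|_F=o(1)\|\Delta\|_F\|G\|_F.$$

Hölder's inequality for Schatten norms bounds $\operatorname{tr}WG$, and we obtain

$$\|\Delta\|_F\lesssim\Xi/\sqrt n+\min\big\{\sqrt p\,\|W\|,\ (p\operatorname{tr}W^4)^{1/4}\big\}.$$

The first claim follows. Under Assumption 2, Wick's formula gives $\mathbb E\operatorname{tr}W^4\le3\sigma^4n^2(n+1)(2L)^{-2}\lesssim n$, which proves the second. ∎

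### C.3 Proof of the exact rate

**Lemma 8.** *Let $V$ be real and symmetric, and let $F(x)=\omega^{-1}\operatorname{tr}[V\sin(\omega\mathcal H(x))]$.*

*(a) If $x\sim\mathcal N(\mu,s^2I)$, then $\hat F=\mathbb E_{Z'}F(x+isZ')$ has mean $F(\mu)$ and variance at most $s^2\|V\|_F^2\,e^{\kappa s^2\omega^2}$, for every $\mu\in\mathbb R^n$.*

*(b) If $g\in\mathcal S_p$, $v\in\mathbb R^n$ and $\Delta=\mathcal H(v)$, then*

$$|F(g+v)-\operatorname{tr}V\Delta|\le\|V\|\big(4p/\omega+16p\|\Delta\|+\omega\|\Delta\|_F^2\big).$$

*Proof.* By Duhamel's formula, the $j$-th derivative of $Y\mapsto e^{i\omega Y}$ in directions $Y_1,\dots,Y_j$ is $(i\omega)^j$ times an average of products

$$U_0Y_{\pi(1)}U_1\cdots Y_{\pi(j)}U_j,\qquad U_l=e^{i\omega a_lY}.\tag{10}$$

The average is over permutations $\pi$ and over the simplex $a_l\ge0$, $\sum a_l=1$. For real symmetric $Y$ the matrices $U_l$ are unitary.

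(a) Apply the first inequality of (8) to the last index, and then the second inequality to the other indices in turn. This gives

$$\sum_{t_1,\dots,t_j}|\operatorname{tr}VU_0E_{t_1}U_1\cdots E_{t_j}U_j|^2\le\kappa^{j-1}\|V\|_F^2.$$

By (10) and Jensen's inequality,

$$\sum_{t_1,\dots,t_j}|\partial_{t_1}\cdots\partial_{t_j}F(\mu)|^2\le(\kappa\omega^2)^{j-1}\|V\|_F^2.$$

Write $x=\mu+sZ$. Since $F$ is entire of exponential type, its Taylor series at $\mu$ may be integrated term by term. For a multi-index $\mathbf k$, the expectation $\mathbb E_{Z'}(Z+iZ')^{\mathbf k}$ is the Hermite polynomial $\mathrm{He}_{\mathbf k}(Z)$. These polynomials are orthogonal, with second moments $\mathbf k!$. Hence $\mathbb E\hat F=F(\mu)$ and

$$\operatorname{Var}\hat F=\sum_{j\ge1}\frac{s^{2j}}{j!}\sum_{t_1,\dots,t_j}|\partial_{t_1}\cdots\partial_{t_j}F(\mu)|^2\le s^2\|V\|_F^2e^{\kappa s^2\omega^2}.$$

(b) Expand $F$ about $g$. The matrix $\sin(\omega\mathcal H(g))$ has rank at most $4p$ and norm at most one, so $|F(g)|\le4p\|V\|/\omega$. The linear term is an average of $\operatorname{Re}\operatorname{tr}VU_0\Delta U_1$. Each $U_l-I$ has rank at most $4p$, so $U_0\Delta U_1-\Delta$ has rank at most $8p$ and norm at most $2\|\Delta\|$. Finally, (10) bounds the second derivative along the segment by $\omega\|V\|\|\Delta\|_F^2$. ∎

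*Proof of Theorem 4.* Write $\rho=\rho(\tau)$ and $d_k=\sqrt n|\theta^{(k)}-\theta|$. Since $p=o(N)$ and $N\le2n$,

$$2^{k_0}\rho=o(\sqrt n),\qquad\omega_0\rho\lesssim1+\tau=o(\sqrt N).\tag{11}$$

Fix a large $T$. By Lemma 7, $d_{k_0}\le T2^{k_0}\rho$ outside an event whose probability is arbitrarily small when $T$ is large.

Condition on $\theta^{(k+1)}$, which is independent of $y^{(k)}$, and suppose that $d_{k+1}\le T2^{k+1}\rho$. Apply Lemma 8 with $V=V_j(\theta^{(k+1)})$ and $v=f_\theta-f_{\theta^{(k+1)}}$. Taylor's formula gives

$$\operatorname{tr}V\Delta=n\big[\Gamma(\theta^{(k+1)})(\theta-\theta^{(k+1)})\big]_j+O(d_{k+1}^2).$$

Using Lemma 6 and $\kappa\le2$, we get

$$d_k\lesssim\frac\tau{\omega_k}+d_{k+1}\Big(\frac pN+\frac{\omega_kd_{k+1}}{\sqrt N}+\frac{d_{k+1}}{\sqrt n}\Big)+\zeta_k,\qquad\zeta_k=\frac{|\hat F-\mathbb E\hat F|}{\sqrt n}.$$

The first term is $O(2^k\rho)$. By (11), the bracket tends to zero uniformly in $k$. Also $\kappa s_k^2\omega_k^2\le\frac12\log(e+\tau^2)$, so

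$$\mathbb E\zeta_k^2\lesssim2^k(e+\tau^2)^{1/2}\lesssim2^k\rho^2.$$

Chebyshev's inequality now shows that, for large $n$, $d_k\le T2^k\rho$ except with conditional probability $O(2^{-k}T^{-2})$. These probabilities sum to $O(T^{-2})$. Hence $d_0=O_P(\rho)$. ∎

### C.4 Proof of asymptotic normality

Let $R(Y)=(I-i\omega Y)^{-1}$. For real symmetric $V$ and $Y$, put

$$F_V(Y)=\operatorname{tr}[VY(I+\omega^2Y^2)^{-1}]=\omega^{-1}\operatorname{Im}\operatorname{tr}VR(Y).$$

We have $\|R\|\le1$ and

$$D^jF_V(Y)[\Delta,\dots,\Delta]=j!\,\omega^{j-1}\operatorname{Im}\big\{i^j\operatorname{tr}V(R\Delta)^jR\big\}.\tag{12}$$

Since $R-I=i\omega RY=i\omega YR$, we also have

$$\|RVR-V\|_F\le2\omega\|YV\|_F.\tag{13}$$

By the resolvent identity, $R(Y+\mathcal H(g))-R(Y)$ has rank at most $4p$. Its norm is at most 2. Hence

$$|F_V(Y+\mathcal H(g))-F_V(Y)|\le8p\|V\|/\omega.\tag{14}$$

**Lemma 9.** *Let Assumption 1 hold with $\mathbb Ee(t)^4<\infty$. Let $V$ be non-random and $\omega^2\kappa\le1$. Then*

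$$\mathbb E\|WV\|_F^2\lesssim\kappa\|V\|_F^2,\qquad\mathbb E\big(F_V(W)-\operatorname{tr}VW\big)^2\lesssim\omega^2\kappa\|V\|_F^2.$$

*Proof.* For $X=e$ the first bound follows from (8). The general case follows by Minkowski's inequality.

Write $W=\sum_se(s)Y_s$, where $Y_s=\sum_ta(t-s)E_t$. Put $b_s=\sum_{t=1}^n|a(t-s)|$. Then

$$\|Y_s\|_F\le b_s,\qquad\|Y_s\|\le b_s(2L)^{-1/2},\qquad b_s\lesssim1,\qquad\sum_sb_s\lesssim n.$$

Let $\psi(e)=F_V(W)-\operatorname{tr}VW$. This is a Lipschitz function of $W$, so we may assume that finitely many $e(s)$ occur and then pass to the limit.

For the mean we use Lindeberg's method. Replace $e(s)$ by $-e(s)$, one index at a time. The first two moments agree, and $\psi$ is odd. So (12) with $j=3$ gives

$$2|\mathbb E\psi|\lesssim\omega^2\|V\|_F\sum_s\|Y_s\|_F\|Y_s\|^2\lesssim\omega^2\kappa\|V\|_F.$$

For the variance, let $e^{s,x}$ denote $e$ with $e(s)$ replaced by $x$. The Efron-Stein inequality [6] gives $\operatorname{Var}\psi\le\sum_s\mathbb E(\psi(e)-\psi(e^{s,0}))^2$. If $e'$ is an independent copy of $e(s)$, then

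$$\psi(e)-\psi(e^{s,0})=e(s)\,\partial_s\psi(e^{s,e'})+O\big(m_s|e(s)|(|e(s)|+|e'|)\big).$$

Here $m_s=2\omega\|V\|_Fb_s^2(2L)^{-1/2}$ bounds $\partial_s^2\psi$, by (12). The two factors in the first term are independent. Thus

$$\operatorname{Var}\psi\lesssim\mathbb E|\nabla\psi|^2+\sum_sm_s^2,\qquad\sum_sm_s^2\lesssim\omega^2\kappa\|V\|_F^2.$$

Finally, $\partial_s\psi=\operatorname{Re}\operatorname{tr}(RVR-V)Y_s$. Young's inequality, (8) and (13) give $|\nabla\psi|\lesssim\omega\|WV\|_F$, and the first bound completes the proof. ∎

*Proof of Theorem 5.* Our choices give $\omega\sqrt\kappa\le\tau^{1/3}\to0$ and $L/n\to0$. They also give $\bar d\sqrt{n/N}\le1$ and $\bar d\sqrt{\log n}\to0$.

The following estimates are uniform over $d=|\vartheta-\theta|\le2\bar d$. Write $V=V_j(\vartheta)$ and $\Delta=\mathcal H(f_\vartheta-f_\theta)$. By (14) and Lemma 6(b),

$$n\Psi_j(\vartheta)=F_V(W-\Delta)+O(\tau^{1/3}\sqrt n).$$

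By (12) and (13),

$$F_V(W-\Delta)=F_V(W)-\operatorname{tr}V\Delta+O\big(\omega\|WV\|_F\|\Delta\|_F+\omega\|V\|\|\Delta\|_F^2\big).$$

Here $\|\Delta\|_F\lesssim\sqrt n\,d$ and

$$\|WV\|_F\le\|WV_j(\theta)\|_F+O(\|W\|\sqrt n\,d)=O_P(\sqrt{\kappa n}).$$

So the remainder is $O_P(\tau^{1/3}nd)$. Also $\operatorname{tr}V\Delta=n[\Gamma(\theta)(\vartheta-\theta)]_j+O(nd^2)$.

The quantity $F_V(W)$ is linear in $V$ and is bounded by $\|V\|_F\|W\|_F$. Expand $V_j(\vartheta)$ about $\theta$, and apply Lemma 9 to $V_j(\theta)$ and its first derivatives. Since $\operatorname{Var}(\operatorname{tr}V'W)\lesssim\|V'\|_F^2$ for non-random $V'$, this gives

$$F_V(W)=\operatorname{tr}V_j(\theta)W+o_P(\sqrt n)+O_P(\sqrt n\,d+nd^2).$$

Put $Z_n=n^{-1/2}\sum_tX(t)\nabla f_\theta(t)$. Inserting the weights $w_t$ changes $Z_n$ by a vector of variance $O(L/n)$. Combining these estimates with Lemma 6(c), we obtain

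$$\Psi(\vartheta)=n^{-1/2}Z_n-\Sigma(\theta)(\vartheta-\theta)+o_P(n^{-1/2}+|\vartheta-\theta|).\tag{15}$$

By Lemma 7, $|\tilde\theta-\theta|=o_P(\bar d)$. So, with probability tending to one, the search ball lies within $2\bar d$ of $\theta$ and contains $\theta+n^{-1/2}\Sigma^{-1}Z_n$. At that point $\Psi=o_P(n^{-1/2})$, by (15). Hence $\Psi(\check\theta)=o_P(n^{-1/2})$, and (15) gives the stated expansion.

It remains to find the limit of $Z_n$ near a fixed $\theta^0$. This vector is a linear combination of the $e(s)$ whose coefficients are uniformly $O(n^{-1/2})$ and have bounded sum of squares. So Lindeberg's condition holds. Its covariance matrix is

$$\sum_l\operatorname{Cov}(X(0),X(l))\,\frac1n\sum_t\nabla f_\theta(t)\nabla f_\theta(t+l)^T.$$

For fixed $l$, the terms with a nonzero quadratic phase vanish in the limit, by Lemma 1(b). The remaining terms have linear phase $\pm2l\beta_kt$. They vanish for $l\ne0$, because $N\to\infty$ forces $\beta_k^0/\pi$ to be irrational. By dominated convergence, the covariance tends to $\sigma_X^2\Sigma(\theta^0)$. ∎

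*Proof of the Corollary.* Khintchine's theorem shows that almost every $\beta$ has the following two properties:

* $\|r\beta\|_{\mathbb T}\gtrsim r^{-1}(\log2r)^{-1-\epsilon}$ for every $\epsilon>0$;
* $\|r\beta\|_{\mathbb T}\le(r\log r)^{-1}$ for infinitely many $r$.

The minimiser in (2) is at most $2n$. By the inequality of the means, the first property gives $N_n(\beta)\gtrsim n(\log n)^{-(1+\epsilon)/2}$. We apply this to each $\beta_k^0$ and to each $\beta_k^0\pm\beta_l^0$ with $k\ne l$. If $\gamma>1/4$, Theorem 5 then applies with $N=n(\log n)^{-\gamma-1/4}$.

For the integers $r$ in the second property, put $n=\lceil r\sqrt{\log r}\,\rceil$. Then $N_n(\beta_1^0)\lesssim r\asymp n/\sqrt{\log n}$, so $p/\sqrt{N_n(\beta_1^0)}\gtrsim(\log n)^{1/4-\gamma}$. If $\gamma\le1/4$, Theorem 3(b) applies. ∎
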